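# The Price of Low-Dimensional Sequential Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

Lessard, Zhang and Zhu showed that a least-squares gradient flow learner with inputs in a Euclidean ball can be taught optimally inside a plane. We determine how far this dimension reduction extends when the inputs lie in an arbitrary origin-symmetric convex body and the labels in a symmetric interval. The *price* of dimension $k$ is the worst-case factor by which teaching slows down when the trajectory must lie in some $k$-dimensional linear subspace. For gradient descent with normalized stepsize $0<\eta<2$, we prove that the price tends to exactly $2/(2-\eta)$ as $k\to\infty$. At $\eta=2$ it is infinite for every $k$. For gradient flow it tends to $1$ but always exceeds $1$. Finally, for gradient flow and for $\eta<1$, the price is finite if and only if $k\ge4$.

## 1 INTRODUCTION

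In sequential machine teaching, a teacher who knows a learning algorithm chooses examples that steer it to a target model as quickly as possible. The same problem describes an attacker who poisons a data stream. We study the least-squares gradient descent learner and its gradient flow limit:
$$
w_{t+1}=w_t+\eta\,(y_t-w_t\cdot x_t)\,x_t,\qquad\qquad \dot w=(y-w\cdot x)\,x. \tag{1}
$$
The teacher must move $w_0\in\mathbb R^n$ exactly to $w_\star$, using inputs $x\in K$ and labels $|y|\le R_y$. Here $K$ is compact, convex, symmetric about the origin, and has nonempty interior. Let $R_x$ be the largest Euclidean norm in $K$. Rescaling replaces $\eta$ by $\eta R_x^2$ and lets us assume $R_x=R_y=1$.

Lessard et al. (2019) treated (1) as a time-optimal control problem with $K$ a Euclidean ball. They proved that the flow always has an optimal trajectory in a 2D subspace, and their numerical methods rely on this reduction. Other approaches also use very few directions. The synthesis-based teacher of Liu et al. (2017) moves along the line to the target, and with unconstrained inputs one example suffices (Zhang et al., 2022). Wang et al. (2019) study straight-line attacks on logistic learners under general constraints, and handle $\ell_1$ and $\ell_\infty$ bounds through an inscribed Euclidean ball.

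The planar theorem rests on rotational symmetry, which is lost when features have different scales or are normalized in another norm. We ask what it then costs to keep teaching in few dimensions. To our knowledge, no bounds on this cost were known.

Let $T$ be the least number of steps for a task. Let $T_k$ be the least number when all iterates must lie in a linear subspace of dimension at most $k$, chosen by the teacher. Let $V$ and $V_k$ be the corresponding infimal times for the flow. Define
$$
P_k(\eta)=\sup \frac{T_k}{T}\quad(\eta>0),\qquad P_k(0)=\sup\frac{V_k}{V},
$$
with suprema over all $n$, all $K$, and all $w_0\ne w_\star$.

### 1.1 Main Contributions

1. **The limiting price.** For $0\le\eta<2$,
$$\lim_{k\to\infty}P_k(\eta)=\frac{2}{2-\eta},$$
and $P_k(2)=\infty$ for all $k$. The upper bound is independent of $n$ and $K$. The lower bound persists even if the teacher may use $o(n)$ dimensions.

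2. **The threshold is four.** For $0\le\eta<1$, we have $P_4(\eta)<\infty$ and $P_3(\eta)=\infty$. Three dimensions already fail for ellipsoids in $\mathbb R^4$.

3. **No fixed dimension is exact for the flow.** We show that $P_k(0)\ge1+c/k$, while every task satisfies $V_k\le(1+Ck^{-2/3})V+Ck^2$ for $k\ge7$.

Section 2 develops the tools. The upper bounds are in Section 3 and the lower bounds in Section 4.

## 2 ENERGY AND TEACHING TIME

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm with unit ball $K$, so $|v|\le\|v\|$. The *length* of a path is measured in $\|\cdot\|$. The *energy* of a model is $E(w)=|w|^2/2$. On a segment $[u,v]$,
$$
E\ \ge\ \min\{E(u),E(v)\}-|v-u|^2/8. \tag{2}
$$
Unless stated otherwise, $0<\eta<2$. Put $\kappa=2/(2-\eta)$ and $\tau=\kappa\eta$, so that $1/\tau=1/\eta-1/2$. For $\eta<1$, put $\gamma=-\ln(1-\eta)$. The constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

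### 2.1 Single Steps

**Lemma 1.** *Let $d=w'-w$.*

*a) If $(x,y)$ moves $w$ to $w'$, then $\ell=\eta|y-w\cdot x|$ satisfies $\|d\|\le\ell$ and $E(w')-E(w)\le\ell-\ell^2/\tau$.*

*b) If some $\ell\ge\|d\|$ satisfies $E(w')-E(w)\le\ell-\ell^2/\eta$, then some admissible example moves $w$ to $w'$.*

*Proof.* We have $E(w')-E(w)=w\cdot d+|d|^2/2$. In a), $w\cdot d=\eta y(y-w\cdot x)-\ell^2/\eta\le\ell-\ell^2/\eta$, and $|d|\le\|d\|\le\ell$.

In b), use $x=0$ if $d=0$. Otherwise the hypothesis gives $\ell/\eta+w\cdot d/\ell\le1$. Increase $\ell$ until equality holds, and take $(x,y)=(d/\ell,1)$. ∎

Part b) with $\ell=\eta/2$ shows that every task can be solved by small steps along a segment. The gap between $\tau$ and $\eta$ in this lemma is the source of the factor $\kappa$.

### 2.2 Gradient Flow

On a time interval of duration at most $t$, let $\ell=\int|y-w\cdot x|$. Since $\dot E\le|y-w\cdot x|-(y-w\cdot x)^2$, Cauchy–Schwarz gives
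$$
\text{length}\le\ell,\qquad \Delta E\le\ell-\ell^2/t\le t/4. \tag{3}
$$
The maximal growth rate $1/4$ is the one found in Regime IV of Lessard et al. (2019).

**Lemma 2.** *Let $\eta<1$. A flow trajectory of duration $t$ can be replaced by $\lceil t/\eta\rceil$ steps whose iterates lie on it. A sequence of $N$ steps can be replaced by a flow trajectory of duration at most $\gamma N$ along the polygon through its iterates. Hence $V_k/\gamma\le T_k\le V_k/\eta+1$, and likewise for $V$ and $T$.*

*Proof.* Pad the flow with $x=0$, sample it at multiples of $\eta$, and apply (3) and Lemma 1b. Conversely, holding $(x,y)$ fixed, with $x\ne0$, for time $-\ln(1-\eta|x|^2)/|x|^2\le\gamma$ reproduces one step. ∎

### 2.3 Paths Above an Energy Floor

The next lemma lets us design paths without checking the dynamics at each step.

**Lemma 3.** *Let $S$ be a subspace and let $\varphi:[0,\Lambda]\to S$ be 1-Lipschitz for $\|\cdot\|$. Let $M\ge1$ be an integer and put $\mu=\Lambda/(\eta M)$. Suppose that*
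$$
E(\varphi(s))\ \ge\ B(s):=E(\varphi(\Lambda))+(\mu-1)(\Lambda-s)\qquad\text{for all }s.
$$
*Then $\varphi(0)$ can be driven to $\varphi(\Lambda)$ in $M$ steps inside $S$.*

*Proof.* Let $\ell=\eta\mu$. Consider sequences $u_0,\dots,u_M$ in $S$ with the given endpoints, with $\|u_{t+1}-u_t\|\le\ell$, and with $g_t:=E(u_t)-B(t\ell)\ge0$. They form a compact set, which contains the samples of $\varphi$. Choose one that minimizes $\sum|u_{t+1}-u_t|^2$.

If $0<t<M$ and $g_t>0$, then $u_t$ is the midpoint of its neighbors. Otherwise a small move toward that midpoint would be feasible and would lower the objective. Since $E$ is convex and $B$ is affine, $2g_t\le g_{t-1}+g_{t+1}$. This inequality also holds when $g_t=0$.

So $g$ is convex and nonnegative with $g_M=0$, and is therefore nonincreasing. Thus $E(u_{t+1})-E(u_t)\le(1-\mu)\ell=\ell-\ell^2/\eta$, and Lemma 1b applies. ∎

## 3 TEACHING IN FEW DIMENSIONS: UPPER BOUNDS

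Joining a few points of an optimal trajectory by chords loses energy, and regaining energy is slow. We avoid this loss by first raising the model along a long input direction. We then cross to a point near the target while keeping the energy high, and finally contract onto the target.

**Budgets.** A *budget* for a task $u\to v$ is a pair $(L,\theta)$ with
$$
L\ge\max\{1,\|v-u\|\},\qquad 1\le\theta\le2L,\qquad Q:=L^2/\theta\ \le\ L+E(u)-E(v).
$$
Informally, $L$ is a distance, and the available energy $Q$ pays for covering it in time $\theta$. Since $L\le2Q$, every budget satisfies $E(u)\ge E(v)-Q$.

**Lemma 4.** *Take a sequence of $N\ge2/\tau$ steps from $u$ to $v$, and put*
$$
\ell_t=\max\{\eta|y_t-w_t\cdot x_t|,\tau/2\},\quad L=\sum\ell_t,\quad A=L+E(u)-E(v),\quad \theta=\max\{1,L^2/A\}.
$$

*a) We have $A\ge\sum\ell_t^2/\tau$, and $(L,\theta)$ is a budget with $\theta\le\tau N$.*

*b) On the polygon through the iterates, $E\ge E(v)-(1+\tau)A$.*

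*c) If $\eta<1$ and $H=\max_{x\in K}v\cdot x$, then the last $j$ terms $\ell_t$ sum to at most $(1+H)e^{\gamma j}$.*

*Proof.* The function $\ell-\ell^2/\tau$ increases on $[0,\tau/2]$, so Lemma 1a holds with $\ell_t$. Summing gives $A\ge\sum\ell_t^2/\tau\ge\max\{L/2,\,L^2/(\tau N)\}$. Together with $L\ge\tau N/2\ge1$, this proves a).

For b), each step raises $E$ by at most $\ell_t/2$, so $E(w_t)\ge E(v)-A$. Now use (2) and $\ell_t^2\le\tau A$.

For c), let $s_t=\sum_{i\ge t}\ell_i$. Since $|w_t-v|\le s_t$ and $\tau/2\le\eta$, we have $\ell_t\le\eta(1+H+s_t)$. Hence $1+H+s_{t+1}\ge(1-\eta)(1+H+s_t)$. Iterate backward from $s_N=0$. ∎

**Bridges.** Fix a budget, and vectors $z,z'\in K$ with
$$
|z|\ge\tfrac13,\qquad u\cdot z\ge0,\qquad 0\le v\cdot z\le v\cdot z'=:H. \tag{4}
$$
Put $a=(9z+z')/10\in K$. Then $z\cdot a\ge|z|(9|z|-1)/10\ge1/15$ and $H/15\le v\cdot a\le H$.

A *bridge of stretch* $\lambda\ge1$ is a polygon from $p=u+\rho z$ to $q=v+\rho a$, for some $\rho>0$, that has length at most $\lambda L-2\rho$ and on which $E\ge E(v)+Q$. The cost of the final contraction is
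$$
D=\frac{\ln\bigl(1+L/(1+H)\bigr)}{-\ln(1-\eta|z|^2)},
$$
where we set $D=0$ if $\eta|z|^2\ge1$.

**Lemma 5.** *Given a bridge of stretch $\lambda$, we can drive $u$ to $v$ in at most $(\lambda^2\theta+O(\lambda))/\eta+D$ steps, inside the span of $u,v,z,z'$ and the bridge.*

**Lemma 6.** *Let $r=|v-u|$.*

*a) There is a bridge that is a single segment and has stretch $1+O(r/L+\theta^{-1/2})=O(1)$.*

*b) Suppose the budget comes from Lemma 4 and $|z|=1$. Let $0<\varepsilon\le1/2$, and suppose that $r>\varepsilon L$ and $\theta\ge64(1+\tau)/\varepsilon^3$. Then there is a bridge of stretch $1+8\varepsilon$ in the span of $u,v,z,z'$ and at most $4\varepsilon^{-3/2}$ further points.*

Both lemmas are proved in the appendix. Lemmas 5 and 6a show that, under (4),
$$
u\text{ can be driven to }v\text{ in }O(\theta/\eta)+D\text{ steps inside }\operatorname{span}\{u,v,z,z'\}. \tag{5}
$$

**Theorem 7.** *For every task, every $0<\eta<2$ and every $k\ge7$,*
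$$
T_k\le\frac{2}{2-\eta}\Bigl[(1+Ck^{-2/3})\,T+Ck^2/\eta\Bigr],\qquad V_k\le(1+Ck^{-2/3})\,V+Ck^2 .
$$

*Proof.* Take an optimal sequence, and $z\in K$ with $|z|=1$ and $w_\star\cdot z\ge0$. If $w_0\cdot z<0$, keep the first step that enters $\{w\cdot z\ge0\}$. Treat the parts before and after this step separately, using $-z$ in place of $z$ for the first part. Pad each part with $O(1/\eta)$ idle steps so that Lemma 4 applies.

Consider a part $u\to v$ with $N$ steps. Let $z'$ maximize $v\cdot x$ over $K$, so that (4) holds. Fix $0<\varepsilon\le1/2$, and let $j<N$ be the largest integer such that the last $j$ terms $\ell_t$ sum to at most $\varepsilon L$.

Cauchy–Schwarz on the other $N-j$ terms gives $A\ge(1-\varepsilon)^2L^2/(\tau(N-j))$. If $\eta<1$, the maximality of $j$ and Lemma 4c give $\varepsilon L\le(1+H)e^{\gamma(j+1)}$. If $\eta\ge1$, then $D=0$. In both cases,
$$
\theta/\eta\le(1+6\varepsilon)\kappa(N-j)+1/\eta,\qquad D\le j+1+\ln(2/\varepsilon)/\eta. \tag{6}
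$$
Thus the crossing and the contraction are charged to disjoint portions of the optimal sequence.

Use Lemma 6b when it applies, and Lemma 6a otherwise. Then $\lambda=O(1)$, and either $\lambda=1+O(\varepsilon)$ or $\theta<64(1+\tau)/\varepsilon^3$. Since $1+\tau\le3\kappa$, Lemma 5 and (6) solve this part in
$$
(1+O(\varepsilon))\kappa N+O(\kappa\varepsilon^{-3}/\eta)
$$
steps.

The whole construction uses four endpoints, the vector $z$, two vectors $z'$, and at most $8\varepsilon^{-3/2}$ further points. For $k\ge46$, take $\varepsilon=(16/k)^{2/3}$, which gives dimension at most $7+k/2\le k$. For $7\le k<46$, use (5) and (6) with $\varepsilon=1/2$, which need only seven dimensions. The bound for the flow follows from Lemma 2 as $\eta\to0$. ∎

**Four dimensions.** If a constant factor is acceptable, the auxiliary directions can be merged.

**Theorem 8.** *Every task satisfies $V_4\le CV$.*

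*Proof.* If $V<1/2$, take a trajectory of duration $t\le\min\{2V,1/2\}$. Lemma 2 with $\eta=t$ replaces it by a single step, and then by a straight trajectory of duration at most $2t\le4V$.

Now let $V\ge1/2$ and $\eta=1/2$. By Lemma 2, it suffices to show $T_4=O(V)$. Let $z_1\in K$ attain $H_\star=\max_{x\in K}w_\star\cdot x$, and let $z_0\in K$ satisfy $|z_0|=1$ and $w_\star\cdot z_0\ge0$. Then $z=(2z_0+z_1)/3$ satisfies $|z|\ge1/3$ and $w_\star\cdot z\ge H_\star/3$.

Split a flow trajectory of duration at most $2V$ at its first point $\bar w$ with $\bar w\cdot z\ge0$. Discretize both parts by Lemma 2 and pad them. Lemma 4 gives budgets $(L_i,\theta_i)$ with $\theta_i=O(V)$ for $i=1,2$. Lemma 4c, applied to the concatenation, gives
$$
L_1+L_2\le(1+H_\star)e^{O(V)}. \tag{7}
$$
By (5) with $z'=z$, the second part can be done in $O(V)$ steps. This finishes the proof if $\bar w=w_0$.

Otherwise $\bar w\cdot z=0$, and so $|\bar w-w_\star|\ge H_\star/3$. For the first part, use $-z$ and $z'=\pm(\bar w-w_\star)/L_2\in K$, with the sign chosen so that $\bar w\cdot z'\ge0$. Then
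$$
1+\bar w\cdot z'\ \ge\ \frac{L_2+E(\bar w)-E(w_\star)+|\bar w-w_\star|^2/2}{L_2}\ \ge\ \frac{L_2}{\theta_2}+\frac{H_\star^2}{18L_2}\ \ge\ \frac{H_\star}{3\sqrt{\theta_2}}.
$$
Hence $(1+H_\star)/(1+\bar w\cdot z')\le1+3\sqrt{\theta_2}$, and (7) gives $D=O(V)$. By (5), the first part also takes $O(V)$ steps. Both parts lie in $\operatorname{span}\{w_0,\bar w,w_\star,z\}$. ∎

## 4 LOWER BOUNDS

We give three constructions, one for each contribution.

**Shrinking all weights.** An input supported on one coordinate dissipates less energy, for the same $\ell_1$ progress, than an input that is spread out. A low-dimensional subspace forces most of the progress to be spread out.

**Theorem 9.** *Let $K$ be the $\ell_1$ ball in $\mathbb R^n$, and let $w_0=R\mathbf 1$, $w_\star=(1-\eta)R\mathbf 1$ and $1\le k<n$. Then $T\le n$. If $0<\eta<2$ and $R$ is large enough, then*
$$
T_k\ \ge\ \frac{2}{2-\eta}\Bigl(1-(k/n)^{1/3}\Bigr)^3n .
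$$
*If $\eta=2$, then $T_k\to\infty$ as $R\to\infty$.*

*Proof.* The $n$ coordinate vectors, each with label $0$, solve the task.

Suppose that $T_k\le M$ for arbitrarily large $R$. Pad the sequences to $M$ steps, divide iterates and labels by $R$, and pass to a convergent subsequence. The limit goes from $\mathbf 1$ to $(1-\eta)\mathbf 1$ with all labels zero. Rank cannot increase in a limit, so its iterates span a subspace $S$ of dimension at most $k$.

Put $\alpha=(k/n)^{1/3}$. Let $J$ be the set of indices $i$ for which the projection of $e_i$ onto $S$ has Euclidean norm at most $\alpha$. The squared norms of these projections sum to $\dim S$, so $|J|\ge(1-\alpha)n$.

For a step $d\in S$, put $\ell=\eta|w\cdot x|$, $p=\sum_{i\in J}|d_i|$ and $b=\sum_{i\notin J}|d_i|$. Then $p+b\le\ell$, and $|d_i|\le\alpha|d|\le\alpha(p+b)$ for $i\in J$. Therefore
$$
|d|^2\le b^2+\alpha(p+b)p\le\ell^2-(1-\alpha)p^2 .
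$$
Since the label is zero and $\eta\le2$, the step lowers the energy by
$$
\frac{\ell^2}{\eta}-\frac{|d|^2}{2}\ \ge\ \Bigl(\frac1\eta-\frac\alpha2\Bigr)p^2\ \ge\ \frac{1-\alpha}{\eta}\,p^2 .
$$
The values of $p$ sum to at least $\eta(1-\alpha)n$, and the total energy drop is $n\eta(2-\eta)/2$. Cauchy–Schwarz gives $M(2-\eta)/2\ge(1-\alpha)^3n$, which proves both claims. ∎

**Three dimensions do not suffice.** The next task requires a long contraction and a detour around a region of low energy. No 3D subspace does both efficiently.

**Theorem 10.** *For every small enough $\sigma>0$, there is a task whose input set is an ellipsoid in $\mathbb R^4$, with $V=O(\sigma^{-2})$ and $V_3=\Omega(\sigma^{-3})$.*

**Flipping all signs.** To negate many equal weights in nearly minimal time under an $\ell_1$ constraint, the teacher must flip only a few at a time. This needs many dimensions even for the flow.

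**Theorem 11.** *For every $k$, there are tasks whose input set is an $\ell_1$ ball, with $V$ arbitrarily large and $V_k\ge(1+c/k)V$.*

Both proofs are in the appendix.

### 4.1 Comparison of Bounds

**Corollary 12.** *For $0\le\eta<2$, $P_k(\eta)$ is nonincreasing in $k$ with limit $2/(2-\eta)$. For all $k$, $P_k(2)=\infty$ and $P_k(0)\ge1+c/k$. For $0\le\eta<1$, $P_k(\eta)$ is finite if and only if $k\ge4$.*

*Proof.* Monotonicity is clear. Theorem 9 with $n\to\infty$ gives $P_k(\eta)\ge\kappa$ and $P_k(2)=\infty$. Theorem 11 gives the bound on $P_k(0)$.

For the limit, fix $j\ge7$ and let $k\ge j$. If $T<k$, then $T_k=T$. Otherwise Theorem 7 gives
$$
T_k/T\le T_j/T\le\kappa\bigl(1+Cj^{-2/3}+Cj^2/(\eta k)\bigr).
$$
Let $k\to\infty$ and then $j\to\infty$. The same argument covers flow tasks with $V\ge\sqrt k$. If $V<\sqrt k$, apply Lemma 2 with $\eta=V/(k-2)$. It gives $T\le k-1$, so $T_k=T$ and $V_k/V\le(\gamma/\eta)(k-1)/(k-2)$. This tends to $1$ uniformly over such tasks.

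The last claim follows from Theorems 8 and 10, which Lemma 2 transfers to each $0<\eta<1$. ∎

## 5 CONCLUDING REMARKS

The planar theorem does not extend to general symmetric convex input sets, even up to a constant factor. A weaker form survives. For $\eta<1$, four dimensions give a constant factor. For every $\eta<2$, a bounded number of dimensions gives any factor above $2/(2-\eta)$, and no bounded number gives less.

Three questions remain open. For long flow tasks, the worst relative overhead lies between $c/k$ and $Ck^{-2/3}$, and we have not closed this gap. For $1\le\eta<2$, seven dimensions give a finite price, but we have not found the least such dimension. Finally, our subspaces are built from an optimal or nearly optimal trajectory, so the upper bounds prove existence and do not give an efficient algorithm.

## 6 Appendix

**Proof of Lemma 5.** Let $C_0=32400$, and set
$$
\Lambda=\lambda L+C_0L/\theta,\qquad M=\Bigl\lceil\frac{\Lambda(\Lambda+C_0L/\theta)}{\eta Q}\Bigr\rceil,\qquad \mu=\frac{\Lambda}{\eta M}.
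$$
Then $M\le(\lambda^2\theta+O(\lambda))/\eta$. Also $\mu\le Q/(\Lambda+C_0L/\theta)\le L/\theta$, so $\mu\Lambda+C_0\mu^2\le Q$.

*The approach point.* If $H\ge15\mu$, put $v_1=v_2=v$. Otherwise put $v_1=v+15Ha$ and $v_2=v_1+15\mu z$. In both cases, $v_2-v$ is a nonnegative combination of $a$ and $z$ whose coefficients sum to at most $240\mu$, and
$$
v_2\cdot a\ge\mu,\qquad E(v_2)-E(v)\le15\mu\cdot240\mu+(240\mu)^2/2=C_0\mu^2 .
$$

*From $u$ to $v_2$.* Consider the path with four legs:

1. the points $u+sz$ for $0\le s\le\rho$;
2. the bridge;
3. the segment from $q$ to $v_2+\rho a$;
4. the points $v_2+(\Lambda-s)a$ for $\Lambda-\rho\le s\le\Lambda$.

These need a parameter interval of length at most $\lambda L+240\mu\le\Lambda$. We wait at $p$ to use up any slack. The floor in Lemma 3 satisfies
$$
B(s)\le E(v)+Q-(\Lambda-s).
$$

On the first leg, the budget gives $B(s)\le E(u)+s-(\Lambda-L)$, and $\Lambda-L\ge C_0/2$. Meanwhile $E(u+sz)\ge E(u)+s^2/18\ge E(u)+s-9/2$.

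On the bridge, $E\ge E(v)+Q\ge B$. On the third leg, $E\ge E(q)\ge B$, because $q\cdot a\ge0$ and $q\cdot z\ge0$. On the last leg, $E\ge E(v_2)+\mu(\Lambda-s)\ge B(s)$.

Lemma 3 therefore reaches $v_2$ in $M$ steps.

*From $v_2$ to $v$.* Assume $H<15\mu$, since otherwise $v_2=v$. Then $v_1\cdot z\ge H$. At $v_1+sz$ with $s\ge0$, the example $(-z,1)$ reduces $s$ by at least
$$
\eta(1+H+s|z|^2)\ge\eta|z|^2(1+H+s).
$$
By continuity, scaling the input produces any smaller reduction. So each step either reaches $v_1$ or multiplies $1+H+s$ by at most $1-\eta|z|^2$. Starting from $s=15\mu\le15L$, we reach $v_1$ in $D+O(1/\eta)$ steps.

At $v+sa$ with $s\ge0$, the example $(-a,1)$ reduces $s$ by at least $\eta(1+H/15)$. Starting from $s=15H$, we reach $v$ in $O(1/\eta)$ more steps. ∎

**Proof of Lemma 6.** a) Every point of $[p,q]$ has the form $w+\rho b$ with $w\in[u,v]$ and $b\in[z,a]$. Here $|b|\ge z\cdot b\ge1/15$ and $w\cdot b\ge v\cdot b-r\ge-r$. By (2),
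$$
E(w+\rho b)\ge E(v)-Q-r^2/8-\rho r+\rho^2/450 .
$$
This is at least $E(v)+Q$ when $\rho=500(r+\sqrt Q)$. The segment has length at most $L+2\rho$, so we may take $\lambda=1+4\rho/L$.

b) Since $\theta>1$, we have $Q=A$. Put $\beta=\varepsilon^3L^2/64$, so that $(1+\tau)Q\le\beta$. Take $\rho=\varepsilon L$. Then $\rho^2\ge128Q$ and $|a|\ge4/5$, so $E(p)$ and $E(q)$ are at least $E(v)+Q$.

Follow the polygon from $p$ to $u$, through the iterates to $v$, and on to $q$. Its length is at most $(1+2\varepsilon)L\le2L$. By Lemma 4b and the inequalities $u\cdot z\ge0$ and $v\cdot a\ge0$, it satisfies $E\ge E(v)-\beta$.

Cut this polygon into $\lceil4\varepsilon^{-3/2}\rceil$ arcs of equal length, and replace each arc by its chord. The new polygon is no longer than the old one and has at most $4\varepsilon^{-3/2}$ interior vertices. By (2), it satisfies $E\ge E(v)-3\beta$.

The midpoint $m=(u+v)/2$ satisfies $E(m)\le E(v)+Q/2-\varepsilon^2L^2/8$. Dilate the new polygon about $m$ by the factor $1+\varepsilon$. By convexity, the image of a point $w$ has energy at least
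$$
(1+\varepsilon)E(w)-\varepsilon E(m)\ \ge\ E(v)-\tfrac92\beta-\tfrac14\beta+8\beta\ \ge\ E(v)+Q .
$$

Finally, join $p$ and $q$ to their images. Since $E(m)\le\min\{E(p),E(q)\}$, convexity keeps the energy at least $E(v)+Q$ on these two segments. Each has length at most $\varepsilon(L/2+\rho)\le\varepsilon L$. The total length plus $2\rho$ is at most $(1+\varepsilon)(1+2\varepsilon)L+4\varepsilon L\le(1+8\varepsilon)L$. ∎

**Proof of Theorem 10.** We first work in $\mathbb R^3$ and rule out affine planes. Let $K_0$ be the ellipsoid with semi-axes $1,\sigma,\sigma^2$ along the coordinate axes. Put
$$
G=\sigma^{-4},\qquad R=G\exp(\sigma^{-2}),\qquad w_0=(-R,0,-\sigma R),\qquad w_\star=(G,0,0).
$$

*Upper bound.* Go through the point $(0,2G,0)$. The first part has the budget $(2R/\sigma,\,16/\sigma^2)$, and we use $z=z'=-e_1$. The second has the budget $(3G/\sigma,\,6/\sigma^2)$, and we use $z=z'=e_1$. In both parts $\ln(1+L)=O(\sigma^{-2})$. So (5) with $\eta=1/2$ and Lemma 2 give $V=O(\sigma^{-2})$.

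*Lower bound in a plane.* Take a flow trajectory of duration $t$ in an affine plane with direction space $\Pi$. We show that $t=\Omega(\sigma^{-3})$, so we may assume $t\le\sigma^{-3}$. We may also assume that all inputs lie in $\Pi$, by setting $x=0$ whenever the velocity vanishes. Let $\bar x$ maximize the first coordinate over $K_0\cap\Pi$, and put $\alpha=\bar x_1$.

*Case 1: $\alpha\le\sqrt\sigma$.* All inputs satisfy $|x|^2\le2\sigma$, so $\frac{d}{dt}|w|\ge-1-2\sigma|w|$. Hence $G\ge Re^{-2\sigma t}-t$. Since $t\le G$, this gives $2\sigma t\ge\sigma^{-2}-\ln2$.

*Case 2: $\alpha>\sqrt\sigma$.* The space $\Pi$ contains $g=\sigma(w_\star-w_0)/R=(\sigma',0,\sigma^2)$, where $0<\sigma'\le2\sigma$. For $v\in K_0\cap\Pi$ with $v_1=0$,
$$
0=\det(g,\bar x,v)=\sigma'(\bar x_2v_3-\bar x_3v_2)+\sigma^2\alpha v_2 .
$$
Thus $\alpha|v_2|\le4\sigma^2$, and so $|v|\le5\sigma^{3/2}$.

Let $\nu\in\Pi$ be a unit vector orthogonal to $\bar x$. For any $x\in K_0\cap\Pi$, the vector $(x-(x_1/\alpha)\bar x)/2$ is such a $v$. Therefore $|\nu\cdot x|\le\beta:=10\sigma^{3/2}$.

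Since $w_0\cdot\bar x<0<w_\star\cdot\bar x$, the trajectory has a point $\bar w$ with $\bar w\cdot\bar x=0$. Put
$$
b=|\bar w\cdot\nu|,\qquad \xi=w_\star\cdot\bar x/|\bar x|,\qquad \zeta=w_\star\cdot\nu .
$$
From $|\bar x|^2\le\alpha^2(1+2\sigma)$ we get $\xi^2\ge(1-2\sigma)G^2$, and hence $\zeta^2\le2\sigma G^2$. The component of $w$ orthogonal to $\Pi$ is constant. So (3), applied from $\bar w$ onward, gives
$$
(\xi^2+\zeta^2-b^2)/2\le\ell-\ell^2/t\le t/4 .
$$
For small $\sigma$, this forces $b\ge G/2\ge2|\zeta|$. The coordinate along $\nu$ must then change by at least $b/2$, so $\beta\ell\ge b/2\ge G/4$. Consequently $\ell^2/t\le\ell+b^2/2\le\ell+2\beta^2\ell^2$, and
$$
1/t\le4\beta/G+2\beta^2=O(\sigma^3).
$$

*Lifting to $\mathbb R^4$.* Add a fourth semi-axis $\omega>0$, and give both endpoints fourth coordinate $1$. The upper bound is unchanged. Take $\eta=1/2$, and suppose that $T_3\le M$ for arbitrarily small $\omega$.

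By compactness, there is an $M$-step sequence with inputs in $K_0\times\{0\}$ whose iterates span at most three dimensions. All its iterates have fourth coordinate $1$, so they lie in an affine plane. By Lemma 2 and the two cases above, $M=\Omega(\sigma^{-3})$. Hence, for small enough $\omega$, we have $V_3\ge(T_3-1)/2=\Omega(\sigma^{-3})$. ∎

**Proof of Theorem 11.** Let $m=266k$, $n=25m$ and $R\ge n+2$. Let $K$ be the $\ell_1$ ball in coordinates $0,\dots,n$, and let $w_\star=-w_0=R(0,1,\dots,1)$.

*Upper bound.* Raise coordinate $0$ to $R$, flip the other coordinates one at a time, and return coordinate $0$ to zero. This path has length $\Lambda=(2n+2)R$ and keeps $E\ge E(w_\star)$. Apply Lemma 3 with $\eta=\Lambda/M$ and $\mu=1$, and then Lemma 2. Letting $M\to\infty$ gives $V\le(2n+2)R$.

*Lower bound.* The endpoints have equal energy, so by (3) the length of any trajectory is at most its duration. In particular, $V\ge2nR$.

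Take a trajectory of duration at most $(2n+3)R$, and put $u=w/R$. The path $u$ has length at most $2n+3$, and (3) gives $|u|^2\ge n-1$ throughout. Each of the coordinates $1,\dots,n$ has total variation at least $2$, so every coordinate has total variation at most $5$.

At any time, put $o_0=|u_0|$ and $o_i=(|u_i|-1)_+$ for $i\ge1$. An overshoot $o_i$ costs extra length $2o_i$, so $\sum o_i\le3/2$. Therefore
$$
\sum_{i\ge1}(1-|u_i|)_+\le\sum_{i\ge1}(1-u_i^2)_+=n-|u|^2+o_0^2+\sum_{i\ge1}(2o_i+o_i^2)\le\tfrac{25}{4}.
$$
So $u$ is always within $\ell_1$ distance $8$ of a sign vector in $\{0\}\times\{\pm1\}^n$.

For $j=0,\dots,m$, let $u^{(j)}$ be the first point whose coordinates sum to $-n+50j$. Put $d^{(j)}=u^{(j)}-u^{(j-1)}$. The path has excess length at most $3$, so $\|d^{(j)}\|_1\le53$.

The difference of the two corresponding sign vectors is within $\ell_1$ distance $16$ of $d^{(j)}$. Its coordinates sum to at least $34$, so at least $17$ of them equal $2$. Hence some coordinate of $d^{(j)}$ is at least $1$.

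Let $X$ be the matrix with columns $d^{(1)},\dots,d^{(m)}$. Then $\|X\|_F^2\ge m$. Its absolute column sums are at most $53$ and its absolute row sums at most $5$, so Schur's test gives $\|X\|_{\rm op}^2\le265$. By the standard stable-rank bound,
$$
\operatorname{rank}X\ge\|X\|_F^2/\|X\|_{\rm op}^2\ge m/265>k .
$$
Thus $V_k\ge(2n+3)R$, and $V_k/V\ge1+1/(2n+2)\ge1+c/k$. ∎
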